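# Factor model discriminant rules when the model is only approximate: Dimension-free bounds for likelihood, least squares and image fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case error of a linear discriminant rule built on a $q$-factor model is determined by the condition number of the true covariance matrix relative to the fitted one. We ask how large this number can be when *some* $q$-factor model achieves a relative condition number $K$.

For the maximum likelihood fit it never exceeds $(K+1)^2\exp\{q(K-1-\ln K)\}$, whatever the number of variables. This bound is sharp within a factor of four for every $q$ and $K$. No identifiability or conditioning assumption is needed, and Heywood cases are allowed. The population likelihood rule approaches the Bayes error uniformly if and only if $q(K-1)^2\to0$.

Two other classical fits behave differently. For least squares there is no finite bound for any $K>1$, and for Jöreskog's image fit the worst case is exactly $K(K+q)$.

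**Key words:** Discriminant Analysis, Factor Analysis, Model Misspecification, Condition Number.

**AMS subject classification:** 62H30, 62H25

## 1 Introduction

In discriminant problems with many variables, the covariance matrix in Fisher's rule is often replaced by a simpler one that is known to be wrong. Bickel and Levina [2] showed that the cost of using a diagonal matrix is governed by the condition number, $K_0$, of the correlation matrix. Duarte Silva [8] proposed to use the $q$-factor covariance nearest in Frobenius norm. His error bound has the same form, with $K_0$ replaced by the condition number, $K_{0F_q}$, of the true covariance relative to that approximation.

The constant $K_{0F_q}$ describes the particular model that the fitting criterion selects. What motivates a factor rule, however, is the belief that *some* factor model is close to the truth. If a good model exists, how bad can the fitted one be?

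For $q=0$ the answer is known. Jambulapati, Li, Musco, Sidford and Tian [12, Propositions 2 and 3] proved that the diagonal of a matrix achieves at most the square of the best condition number achievable by a diagonal matrix, and that the square is needed. For $q\ge1$ the model is no longer convex and its parameters need not be identified. Bock and Andersen [4] study the best low-rank correction when the full-rank part is fixed in advance. Donoho and Ghorbani [7] find optimal shrinkers under condition number loss, and Bing and Wegkamp [3] find optimal classification rates, in spiked and latent factor models that are assumed to hold. In psychometrics, fitting criteria have long been compared under model error, both algebraically [5] and by simulation [15]. We know of no earlier dimension-free comparison between the condition number of the maximum likelihood factor fit and that of the best factor model.

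We give such a comparison, sharp within a factor of four. It shows that each factor multiplies the worst case by about $e^{K-1}/K$. We also answer the question for the least squares fit used in [8] and for the image fit.

Section 2 defines the rules. Section 3 states the main results, which concern maximum likelihood. Section 4 treats the other two fits. Section 5 gives numerical values and consequences for estimated covariances. Section 6 lists open problems. All proofs are in Appendix A.

## 2 Three Factor Model Linear Discriminant Rules

Let $Y\in\{0,1\}$ have equal prior probabilities, and let $X$ given $Y$ follow $N_p(\mu_{(Y)},\Sigma)$, with $\Sigma$ positive definite. Put $\Delta=\mu_{(1)}-\mu_{(0)}$. A positive definite working covariance $F$ defines the population rule

$$\delta_F(X)=\mathbf 1\Big(\Delta^TF^{-1}\big(X-\tfrac12(\mu_{(0)}+\mu_{(1)})\big)>0\Big),$$

whose error rate is $1-\Phi\big(\tfrac12\Delta^TF^{-1}\Delta/(\Delta^TF^{-1}\Sigma F^{-1}\Delta)^{1/2}\big)$. Write

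$$\kappa(\Sigma,F)=\frac{\lambda_{max}(F^{-1}\Sigma)}{\lambda_{min}(F^{-1}\Sigma)}.$$

By the Kantorovich inequality and its equality case (see [2, 7, 8]), the largest error rate over all $\Delta$ with $\Delta^T\Sigma^{-1}\Delta\ge c^2$ is exactly

$$\overline W(\kappa)=1-\Phi\left(\frac{\sqrt\kappa}{1+\kappa}\,c\right),\qquad \kappa=\kappa(\Sigma,F).\tag{1}$$

This is the Bayes error $1-\Phi(c/2)$ at $\kappa=1$, and it increases to $1/2$ as $\kappa\to\infty$. The naive rule has $\kappa=K_0=\kappa(\Sigma,\operatorname{diag}\Sigma)$.

Inequalities between symmetric matrices refer to the positive semidefinite order. Let $\mathcal F_q$ be the set of positive definite matrices $\Psi+\beta\beta^T$, with $\Psi\ge0$ diagonal and $\beta\in\Re^{p\times q}$. The best constant that $q$ factors can achieve is

$$K_q^*(\Sigma)=\min_{F\in\mathcal F_q}\kappa(\Sigma,F).$$

Thus $K_q^*(\Sigma)\le K$ means that $F\le\Sigma\le KF$ for some $F\in\mathcal F_q$. We consider three ways of choosing $F$.

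The **maximum likelihood fit** $F_{ML}$ minimizes over $\mathcal F_q$ the discrepancy

$$d(\Sigma,F)=\operatorname{tr}(F^{-1}\Sigma)-\ln\det(F^{-1}\Sigma)-p=\sum_i\phi\big(\lambda_i(F^{-1}\Sigma)\big),$$

where

$$\phi(x)=x-1-\ln x.$$

The minimum is denoted by $L_q(\Sigma)$. Both $K_q^*$ and $L_q$ are attained, because $\mathcal F_q$ is closed in the positive definite cone and each search can be restricted to a compact subset of that cone.

The **least squares fit** $F_{LS}$ minimizes the Frobenius norm $\|\Sigma-\Psi-\beta\beta^T\|$. This is the criterion of [8], where a positive lower bound is also placed on the specific variances.

The **image fit** $F_{IM}$ is due to Jöreskog [13] and builds on Guttman [10]. For a diagonal $\Psi\ge0$, let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $\Sigma^{-1/2}\Psi\Sigma^{-1/2}$, with orthonormal eigenvectors $\xi_i$. The loadings that are best for the likelihood give

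$$F(\Psi)=\Psi+\sum_{i\le q}\max(1-\mu_i,0)\,\Sigma^{1/2}\xi_i\xi_i^T\Sigma^{1/2}.\tag{2}$$

Then $F_{IM}=F(\bar t\,\Psi_0)$, where $\Psi_0=(\operatorname{diag}\Sigma^{-1})^{-1}$ and $\bar t$ is the mean of the $p-q$ smallest eigenvalues of $\Psi_0^{-1}\Sigma$.

For $q\ge1$ and $K\ge1$, our question is to evaluate

$$\overline K_{ML}(q,K)=\sup\{\kappa(\Sigma,F_{ML}):\ p>q,\ K_q^*(\Sigma)\le K\},$$

and its analogues $\overline K_{LS}$ and $\overline K_{IM}$. A singular fit is assigned $\kappa=\infty$. When a fit is not unique, all our bounds hold for every choice.

## 3 Worst-Case Properties of the Likelihood Rule

It is not evident that $\overline K_{ML}$ is finite. Comparing $F_{ML}$ with the best model only gives $L_q(\Sigma)\le p\,\phi(K)$, which leaves room for a condition number exponential in $p$. The main result shows that the exponent involves $q$ instead.

**Theorem 1.** *For all $q\ge1$ and $K\ge1$,*

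$$\tfrac14(K+1)^2e^{q\phi(K)}\ \le\ \overline K_{ML}(q,K)\ \le\ (K+1)^2e^{q\phi(K)}.$$

The upper bound comes from a restriction on the whole spectrum.

**Theorem 2.** *Let $K_q^*(\Sigma)\le K$. Among the eigenvalues of $F_{ML}^{-1}\Sigma$, counted with multiplicity, choose any $a\ge0$ that exceed one and any $b\ge0$ that are below one. Call them $\theta_1,\dots,\theta_{a+b}$. Then*

$$\sum_{i=1}^{a+b}\phi(\theta_i)\ \le\ (q+a)\,\phi(K)+b\,\phi(1/K).$$

These theorems are proved in Sections A.2 to A.4.

The exponential has a simple source. For overstating the variance in one direction by a large ratio $1/\theta$, the likelihood charges only about $\ln(1/\theta)$. A factor spent on a fairly harmless direction of relative variance $K$ can earn $\phi(K)$. Suppose that all $q$ factors are needed to describe one nearly exact linear relation among the variables. The likelihood may then abandon that relation as long as $\ln(1/\theta)$ is below about $q\phi(K)$, even if the groups are separated along it. Theorem 2 says that no interaction between loadings and specific variances can do substantially more harm than this.

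**Corollary 1.**

*(i) If $K_q^*(\Sigma)\le K$, the worst-case error of the likelihood rule is at most*

$$1-\Phi\left(\frac c2\,e^{-(q+2)\phi(K)/2}\right).$$

*(ii) Along any sequence of pairs $(q,K)$, the error $\overline W(\overline K_{ML}(q,K))$ tends to the Bayes error if and only if $q(K-1)^2\to0$. It tends to $1/2$ if and only if $q(K-1)^2\to\infty$.*

*(iii) For every $\Sigma$, $\ \kappa(\Sigma,F_{ML})\le K_0\,[1+(q+1)(K_0-1)]$.*

By (ii), the model error that can be tolerated is of order $q^{-1/2}$. By (iii), the exponential behavior occurs only in problems where the naive rule also has a very large constant.

## 4 Least Squares and Image Fits

Least squares depends on the units of measurement, so it is easily misled by unequal variances. It also fails after standardization.

**Theorem 3.** *For all $q\ge1$ and $K>1$, $\overline K_{LS}(q,K)=\infty$. More precisely, there are two sequences of correlation matrices of order $3q+1$, with $K_q^*(\Sigma)\le K$ and positive definite least squares fits, along which $\kappa(\Sigma,F_{LS})\to\infty$, and such that:*

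*(a) along the first, $K_0$ remains bounded;*

*(b) along the second, the fitted specific variances remain bounded away from zero.*

In case (a) the least squares rule approaches random guessing, while the naive rule stays away from it. If $K$ is close to one, the likelihood rule is almost optimal on the same matrices. Case (b) shows that the failure need not come from vanishing fitted variances.

The theorem does not contradict [8], where fixed bounds on eigenvalues and specific variances keep $K_{0F_q}$ finite. It shows that closeness to a factor model does not by itself control that constant.

**Theorem 4.** *For all $q\ge1$ and $K\ge1$, $\overline K_{IM}(q,K)=K(K+q)$.*

Theorems 3 and 4 are proved in Sections A.5 and A.6. The image fit can lose a factor $q+1$ even when the model is true. In exchange, its worst case is polynomial in both $q$ and $K$.

## 5 Numerical Values and Finite Samples

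Table 1 evaluates the bounds at $c=3$, the separation used in [8], for which the Bayes error is 0.067. The worst-case error of the least squares rule is 0.5 in every column.

**Table 1.** Worst-case constants and their error rates

| $(q,K)$ | $(20,2)$ | $(5,3)$ | $(1,10)$ |
|---|---|---|---|
| Error of the best model, $\overline W(K)$ | 0.079 | 0.097 | 0.194 |
| $\overline K_{IM}$ | 44 | 24 | 110 |
| Corresponding error | 0.329 | 0.278 | 0.388 |
| Lower bound on $\overline K_{ML}$ | 1041 | 362 | 24511 |
| Corresponding error | 0.463 | 0.438 | 0.492 |

Since the theorems are deterministic, they also apply to a non-singular pooled covariance matrix $\hat\Sigma$ based on $n$ observations. Put $\nu=\kappa(\Sigma,\hat\Sigma)$. The inequality $\kappa(A,C)\le\kappa(A,B)\kappa(B,C)$ gives $K_q^*(\hat\Sigma)\le\nu K$. The fits computed from $\hat\Sigma$ therefore satisfy

$$\kappa(\Sigma,\hat F_{ML})\le\nu(\nu K+1)^2e^{q\phi(\nu K)},\qquad \kappa(\Sigma,\hat F_{IM})\le\nu^2K(\nu K+q).$$

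The distribution of $\nu$ does not depend on $\Sigma$. When $p/n\to\gamma\in(0,1)$, it concentrates at $(1+\sqrt\gamma)^2/(1-\sqrt\gamma)^2$ by [1].

More data do not remove the lower bounds. For a fixed $\Sigma$, the limit points of the empirical fits as $n\to\infty$ are almost surely population fits, and our lower bounds hold for all of these.

## 6 Discussion and Open Problems

The three criteria turn the same assumption, $K_q^*(\Sigma)\le K$, into very different guarantees. Least squares gives none. Maximum likelihood gives one that is free of the dimension and exact when the model holds, but exponential in $q(K-1-\ln K)$. The image fit gives a polynomial one that is not exact at $K=1$. These are worst-case statements, and they do not rank the methods on typical data.

We have not determined the constant between $1/4$ and $1$ in Theorem 1. That theorem concerns global maximizers of the likelihood, and we do not know whether local maximizers obey a similar bound. Finally, the population results allow any $p$, but their transfer to samples in Section 5 requires a non-singular $\hat\Sigma$. The case $p>n$ would need a further argument.

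## A Proofs

We use the Weyl, Hadamard and von Neumann inequalities and Jacobi's identity for complementary minors in their standard forms [11]. The compression of a matrix $A$ to a subspace $\mathcal S$ is written $A_{\mathcal S}$.

### A.1 Preliminaries

In proving upper bounds for $F_{ML}$ and $F_{IM}$, we may assume that

$$\Sigma\ge I\quad\text{and at most } q \text{ eigenvalues of }\Sigma\text{ exceed }K.\tag{3}$$

Indeed, let $K'>K\ge K_q^*(\Sigma)$. Adding a small multiple of $I$ to an optimal model and rescaling it gives $D+BB^T\le\Sigma\le K'(D+BB^T)$, with $D>0$ diagonal and $B\in\Re^{p\times q}$. Both fits are equivariant under changes of units, so we may take $D=I$. This gives (3) with $K'$ in place of $K$. All our bounds are continuous in $K$, so we can then let $K'\downarrow K$.

Two facts will be used to check the examples.

**(F1)** $K^*_{q+q'}(A\oplus B)\le\max\{K_q^*(A),K^*_{q'}(B)\}$. To see this, take the direct sum of the two models, each scaled to satisfy $F\le\Sigma\le KF$ on its block.

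**(F2)** If a principal submatrix $P$ of $\Sigma^{-1}$ of order $p-q$ has condition number at most $K$ after diagonal rescaling, then $K_q^*(\Sigma)\le K$. Indeed, by the Schur complement formula, $\Sigma$ is the sum of a positive semidefinite matrix of rank $q$ and $P^{-1}$ padded with zeros. Replace $P^{-1}$ by a diagonal $D$ with $D\le P^{-1}\le KD$.

For a diagonal $\Psi\ge0$, put $t_i=1/\mu_i\in(0,\infty]$, with $\mu_i$ as in (2), so that $t_1\ge\dots\ge t_p$. With $\phi(\infty)=\infty$, define

$$J_0=\{i\le q:\ t_i>1\},\qquad \ell_q(\Sigma,\Psi)=\sum_{i\notin J_0}\phi(t_i).$$

We call the $t_i$ with $i\in J_0$ the *deleted* eigenvalues. Part (a) of the next lemma is the classical profile likelihood [14]. We include a proof that covers singular $\Psi$.

**Lemma 1.**

*(a) $\inf_\beta d(\Sigma,\Psi+\beta\beta^T)=\ell_q(\Sigma,\Psi)$, where singular matrices have infinite discrepancy. If this value is finite, it is attained by (2). For every minimizing $F$, the eigenvalues of $F^{-1}\Sigma$ are then the $t_i$ with the deleted ones replaced by one.*

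*(b) If $\Psi>0$, $S>0$, and $\Sigma-S$ is positive semidefinite of rank at most $q$, then $d(S,\Psi)\ge L_q(\Sigma)$.*

*Proof.* Let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $(\Psi+\beta\beta^T)^{-1}\Sigma$ in case (a), and of $\Psi^{-1}S$ in case (b). In both cases Weyl's inequalities give $\theta_i\le t_i$ for all $i$, and $\theta_i\ge t_{i+q}$ for $i\le p-q$.

Write $\phi=\phi_-+\phi_+$, where $\phi_-(x)=\phi(\min(x,1))$ is non-increasing and $\phi_+(x)=\phi(\max(x,1))$ is non-decreasing. Then

$$\sum_i\phi(\theta_i)\ge\sum_i\phi_-(t_i)+\sum_{i>q}\phi_+(t_i)=\ell_q(\Sigma,\Psi).$$

The matrix (2) gives equality. When the sums are finite, equality must hold term by term, and this determines all $\theta_i\ne1$. This proves (a). Part (b) follows because (a) implies $\ell_q\ge L_q$. ∎

### A.2 A comparison inequality

The next lemma is the main step. It says that changing $\Sigma$ in a few directions, by any amount, cannot make a diagonal model much better than the best $q$-factor model of $\Sigma$.

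**Lemma 2.** *Assume (3). Let $C=\Sigma-UU^T+VV^T$ be positive definite, where $U$ has $m$ columns and $V$ has $b$ columns. Then, for every diagonal $\Psi>0$,*

$$L_q(\Sigma)\le d(C,\Psi)+m\,\phi(K)+b\,\phi(1/K).$$

*Proof. Step 1: truncating the specific variances.* Let $y(x)$ be the point of $[1/K,1]$ nearest to $1/x$, and let $M$ be the diagonal matrix $y(\Psi)$. We claim that every symmetric $Q$ with $I/K\le Q\le I$ satisfies

$$d(C,\Psi)\ge d(C,M^{-1})-d(C,Q^{-1}).\tag{4}$$

Consider

$$\eta(x)=\min_{1/K\le y\le1}\phi(xy)=\phi(x\,y(x)).$$

This function equals $\phi(x)$ for $x\le1$, zero on $[1,K]$, and $\phi(x/K)$ for $x\ge K$. It is convex and differentiable, with $\eta'(x)=y(x)-1/x$. Klein's inequality [6] states that, for such a function, $\operatorname{tr}\eta(C)\ge\operatorname{tr}[\eta(\Psi)+\eta'(\Psi)(C-\Psi)]$. Hence

$$\operatorname{tr}\eta(C)\ge d(\Psi,M^{-1})+\operatorname{tr}[(M-\Psi^{-1})(C-\Psi)]=d(C,M^{-1})-d(C,\Psi).$$

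On the other hand, take an orthonormal basis in which $C$ is diagonal. In this basis $Q_{ii}\in[1/K,1]$, so

$$\operatorname{tr}\eta(C)\le\sum_i\phi(C_{ii}Q_{ii})\le d(C,Q^{-1}),$$

where the last step is Hadamard's inequality $\det Q\le\prod_iQ_{ii}$. This proves (4).

*Step 2: constructing a competitor.* Put $E=M-I/K\ge0$. Let $\Pi$ be the orthogonal projector onto the range of $E^{1/2}U$, and set $\tilde M=I/K+E^{1/2}\Pi E^{1/2}$. Then

$$I/K\le\tilde M\le M\le I,\qquad (M-\tilde M)U=0,\qquad \operatorname{rank}(\tilde M-I/K)\le m.\tag{5}$$

Let $\mathcal B$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $K$. Let $\mathcal H$ be the sum of $\mathcal B$ and the ranges of $U$ and $V$. Decompose orthogonally

$$\mathcal H=\mathcal B\oplus\mathcal W,\qquad \Re^p=\mathcal B\oplus\mathcal W\oplus\mathcal Z.$$

We have $\dim\mathcal B\le q$ and $r=\dim\mathcal W\le m+b$. Also $I\le\Sigma_{\mathcal W\oplus\mathcal Z}\le KI$. Define

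$$Q=\tilde M_{\mathcal H}\oplus(\Sigma_{\mathcal Z})^{-1},\qquad S=(\tilde M_{\mathcal B})^{-1}\oplus\Sigma_{\mathcal W\oplus\mathcal Z}.$$

Then $I/K\le Q\le I$. The subspace $\mathcal B$ is invariant under $\Sigma$, and $(\tilde M_{\mathcal B})^{-1}\le KI\le\Sigma_{\mathcal B}$. Therefore $\Sigma-S$ is positive semidefinite, with range in $\mathcal B$.

The symmetric matrix $C-S=(\Sigma-S)+VV^T-UU^T$ has range in $\mathcal H$, and $Q_{\mathcal H}=\tilde M_{\mathcal H}$. By (5),

$$\operatorname{tr}[(M-Q)(C-S)]=\operatorname{tr}[(M-\tilde M)(\Sigma-S+VV^T)]\ge0.$$

The right side of (4) is an affine function of $C$, with linear part $\operatorname{tr}[(M-Q)C]$. So replacing $C$ by $S$ does not increase it. Since $M$ is diagonal, Lemma 1(b) now gives

$$d(C,\Psi)\ge d(S,M^{-1})-d(S,Q^{-1})\ge L_q(\Sigma)-d(S,Q^{-1}).\tag{6}$$

*Step 3: bounding $d(S,Q^{-1})$.* In the decomposition $\mathcal B\oplus\mathcal W\oplus\mathcal Z$, each off-diagonal block vanishes in at least one of $Q$ and $S$. Consequently,

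$$\operatorname{tr}(QS)-p=\operatorname{tr}(\tilde M_{\mathcal W}\Sigma_{\mathcal W})-r.$$

By Jacobi's identity,

$$\frac1{\det(QS)}=\frac{\det\tilde M_{\mathcal B}}{\det\tilde M_{\mathcal H}}\cdot\frac{\det\Sigma_{\mathcal Z}}{\det\Sigma_{\mathcal W\oplus\mathcal Z}}=\det\big[(\tilde M_{\mathcal H})^{-1}\big]_{\mathcal W}\ \det\big[(\Sigma_{\mathcal W\oplus\mathcal Z})^{-1}\big]_{\mathcal W}.$$

Any matrix with $I\le T\le KI$ satisfies $KT^{-1}\le(K+1)I-T$, as in the usual proof of the Kantorovich inequality. Applying this to $K\tilde M_{\mathcal H}$ and to $\Sigma_{\mathcal W\oplus\mathcal Z}$, and compressing to $\mathcal W$, we get

$$\big[(\tilde M_{\mathcal H})^{-1}\big]_{\mathcal W}\le(K+1)I-K\tilde M_{\mathcal W},\qquad \big[(\Sigma_{\mathcal W\oplus\mathcal Z})^{-1}\big]_{\mathcal W}\le\frac{(K+1)I-\Sigma_{\mathcal W}}K.$$

Let $\alpha_i$ and $\sigma_i$ be the eigenvalues of $K\tilde M_{\mathcal W}$ and $\Sigma_{\mathcal W}$, in decreasing order. They lie in $[1,K]$. The last three displays and von Neumann's trace inequality yield

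$$d(S,Q^{-1})\le\sum_{i=1}^rf(\alpha_i,\sigma_i),\qquad f(\alpha,\sigma)=\frac{\alpha\sigma}K-1+\ln\frac{(K+1-\alpha)(K+1-\sigma)}K.$$

We have $f(\alpha,\sigma)\le\frac12[f(\alpha,\alpha)+f(\sigma,\sigma)]$. The derivative of $f(\alpha,\alpha)$ is $2\alpha/K-2/(K+1-\alpha)$, which is non-negative on $[1,K]$. Thus every term is at most $f(K,K)=\phi(K)$.

For $i>m$, the rank condition in (5) gives $\alpha_i=1$. Since $f(1,\sigma)$ is non-increasing on $[1,K]$, these terms are at most $f(1,1)=\phi(1/K)$. There are at most $b$ of them. Hence $d(S,Q^{-1})\le m\phi(K)+b\phi(1/K)$, and (6) completes the proof. ∎

### A.3 Proof of Theorem 2 and of the upper bound in Theorem 1

Assume (3), and let $F_{ML}=\Psi+\beta\beta^T$. By Lemma 1, $L_q(\Sigma)=\sum_{i\notin J_0}\phi(t_i)$. Moreover, the eigenvalues chosen in Theorem 2 are the $t_i$ with $i$ in some set $J$ disjoint from $J_0$.

Suppose first that $\Psi>0$. In a spectral decomposition of $\Psi^{-1/2}\Sigma\Psi^{-1/2}$, replace the eigenvalues indexed by $J_0\cup J$ by one. Call the result $\Psi^{-1/2}C\Psi^{-1/2}$. At most $q+a$ eigenvalues have been lowered and $b$ have been raised, so Lemma 2 applies with $m=q+a$. Since

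$$d(C,\Psi)=L_q(\Sigma)-\sum_{i\in J}\phi(t_i),\tag{7}$$

Theorem 2 follows by cancelling $L_q(\Sigma)$.

If $\Psi$ is singular, make the same construction with $\Psi+\epsilon I$, keeping the sets $J_0$ and $J$. For small $\epsilon$, the eigenvalues indexed by $J_0\cup J$ stay on the same side of one. The others converge to their finite values $t_i$. So (7) holds in the limit $\epsilon\downarrow0$, and the conclusion is unchanged. ∎

We turn to the upper bound in Theorem 1. Put

$$\theta_+=\max\{K,\lambda_{max}(F_{ML}^{-1}\Sigma)\},\qquad \theta_-=\min\{1,\lambda_{min}(F_{ML}^{-1}\Sigma)\}.$$

Apply Theorem 2 with $b\le1$, taking $a=1$ if $\theta_+>K$ and $a=0$ otherwise. In every case,

$$\phi(\theta_+)+\phi(\theta_-)\le(q+1)\phi(K)+\phi(1/K)=q\phi(K)+K+1/K-2.\tag{8}$$

Since $1/\theta_-\le e^{1+\phi(\theta_-)}$, it follows that

$$\kappa(\Sigma,F_{ML})\le\theta_+/\theta_-\le e^{q\phi(K)}\,\theta_+^2\,e^{K+1/K-\theta_+}.$$

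On $[K,\infty)$, the function $\theta^2e^{K+1/K-\theta}$ is largest at $\theta=\max(K,2)$.

If $K\ge2$, its maximum is $K^2e^{1/K}\le K^2(1+2/K)\le(K+1)^2$.

If $K\le2$, its maximum is $4e^{K+1/K-2}$. This is also at most $(K+1)^2$, because $2\ln\frac{K+1}2-(K+1/K-2)$ is concave and is non-negative at $K=1$ and $K=2$. ∎

### A.4 Proof of the lower bound in Theorem 1 and of Corollary 1

As in [12, Proposition 3], we combine blocks that are rank-one perturbations of the identity with opposite signs. The additional task is to determine how a global maximizer of the likelihood distributes its factors among the blocks.

For any $A>0$, the discrepancy $d(A,\Psi)$ is uniquely minimized over diagonal matrices at $\Psi=\operatorname{diag}A$. If $A=(I+ww^T)^{-1}$ and $x_j=w_j^2$, the minimum is

$$L_0(A)=h(x):=\ln Z+\sum_j\ln(1-x_j/Z),\qquad Z=1+\sum_jx_j.$$

The function $h$ is symmetric. It is non-decreasing in each argument, since $\partial h/\partial x_i=\sum_{j\ne i}[(Z-x_j)^{-1}-Z^{-1}]$.

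**Lemma 3.** *Let $A=(I_p+ww^T)^{-1}$ with all $w_j\ne0$, and let $k<p$. Then $L_k(A)$ is at least the value of $h$ at the $p-k$ smallest $x_j$.*

*Proof.* By continuity and relabeling, it is enough to bound $\ell_k(A,\Psi)$ when $0<\psi_1<\dots<\psi_p$. The $\mu_i$ are the eigenvalues of $\Psi+\Psi^{1/2}ww^T\Psi^{1/2}$. The classical secular equation [9] gives $\psi_1<\mu_1<\psi_2<\dots<\psi_p<\mu_p$ and

$$\prod_i\frac{z-\mu_i}{z-\psi_i}=1-\sum_j\frac{\psi_jx_j}{z-\psi_j}.$$

Remove the first $k$ factors and compare residues. This gives

$$\prod_{i>k}\frac{z-\mu_i}{z-\psi_i}=1-\sum_{j>k}\frac{\psi_j\tilde x_j}{z-\psi_j},\qquad \tilde x_j=x_j\prod_{i\le k}\frac{\psi_j-\psi_i}{\psi_j-\mu_i}\ge x_j.$$

So $\mu_{k+1},\dots,\mu_p$ are the eigenvalues of $\tilde A^{-1}\tilde\Psi$, where $\tilde\Psi=\operatorname{diag}(\psi_{k+1},\dots,\psi_p)$, $\tilde A=(I+\tilde w\tilde w^T)^{-1}$ and $\tilde w_j^2=\tilde x_j$. Therefore

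$$\ell_k(A,\Psi)\ge\sum_{i>k}\phi(1/\mu_i)=d(\tilde A,\tilde\Psi)\ge h(\tilde x).$$

The symmetry and monotonicity of $h$ finish the proof. ∎

The lower bound is trivial for $K=1$, so let $K>1$. From $\ln x\le x-1$, applied at $x=(\theta+\theta')/2$, we have

$$\phi(\theta)+\phi(\theta')\ge\ln\frac{(\theta+\theta')^2}{4\theta\theta'}.\tag{9}$$

Put $s=(K-1)^2/(4K)$. By (9), $\phi(K)\ge\ln(1+s)>s/(1+s)$. Fix $g$ with $s/(1+s)<g<\phi(K)$, and define

$$\omega=\frac{(1+s)(e^{qg}-1)}q,\qquad Z_m=1+s+m\omega.$$

Then $\omega\ge(1+s)g>s$ and $Z_q=Z_0e^{qg}$.

*The first block.* Let $A=(I_{q+2}+ww^T)^{-1}$, with $w=(\sqrt\omega,\dots,\sqrt\omega,\sqrt s)^T$. Rescale the last $2\times2$ principal submatrix of $A^{-1}$ to have unit diagonal. Its off-diagonal entry is then positive and smaller than $\sqrt{s/(1+s)}=(K-1)/(K+1)$. By (F2), $K_q^*(A)\le K$.

The value of $h$ at $m$ copies of $\omega$ and one copy of $s$ is $\ln Z_{m-1}-e_m$, where

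$$e_m=-(m-1)\ln(1-\omega/Z_m)-\ln(1-s/Z_m).$$

Treat $m\ge1$ as a real variable. Using $-\ln(1-x)\ge x$ and $s<\omega$, we find

$$\frac{de_m}{dm}\ge\frac\omega{Z_m}\left[1-\frac{(m-1)\omega}{Z_m-\omega}-\frac s{Z_m-s}\right]\ge\frac\omega{Z_m}\left[1-\frac{(m-1)\omega+s}{Z_{m-1}}\right]>0.$$

Lemma 3 and the concavity of $m\mapsto\ln Z_m$ now give, for $0\le k\le q$,

$$L_0(A)-L_k(A)\le\ln Z_q-\ln Z_{q-k}\le\frac kq\ln\frac{Z_q}{Z_0}=kg.\tag{10}$$

*The other blocks.* Let $u=N^{-1/2}(1,\dots,1)^T$ and $G_N=I_N+(K-1)uu^T$. Then $K_0^*(G_N)\le K$, $L_1(G_N)=0$, and

$$g_N:=L_0(G_N)=N\ln\Big(1+\frac{K-1}N\Big)-\ln K\ \longrightarrow\ \phi(K).$$

Choose $N$ so large that $g_N>g$. Let $\Sigma$ be the direct sum of $A$ and $q+1$ copies of $G_N$. By (F1), $K_q^*(\Sigma)\le K$.

*The fit.* Fitting $q$ copies of $G_N$ exactly, and the two remaining blocks by their diagonals, shows that $L_q(\Sigma)\le L_0(A)+g_N$.

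Now take any maximum likelihood fit, with diagonal part $\Psi$. Its list $t_1,\dots,t_p$ is the union of the corresponding lists for the blocks. Suppose that $k$ of the deleted eigenvalues belong to $A$. Then at least $k+1$ copies of $G_N$ have no deleted eigenvalue. By Lemma 1 and (10),

$$L_q(\Sigma)\ge L_k(A)+(k+1)g_N\ge L_0(A)+g_N+k(g_N-g).$$

Hence $k=0$ and equality holds throughout. Equality forces $\Psi$ to agree with $\operatorname{diag}\Sigma$ on $A$ and on a copy of $G_N$ with no deleted eigenvalue. By Lemma 1, the eigenvalues of the correlation matrices of $A$ and $G_N$ are all eigenvalues of $F_{ML}^{-1}\Sigma$.

The correlation matrix of $G_N$ has the eigenvalue $K/(1+(K-1)/N)$. The smallest eigenvalue of the correlation matrix of $A$ is at most

$$\frac{w^TAw}{w^T(\operatorname{diag}A)w}\le\frac{1/Z_{q+1}}{1-\omega/Z_{q+1}}=\frac1{Z_q}.$$

Since $K(1+s)=(K+1)^2/4$, we conclude that

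$$\kappa(\Sigma,F_{ML})\ge\frac{(K+1)^2e^{qg}}{4\,(1+(K-1)/N)}.$$

Letting $N\to\infty$ and then $g\uparrow\phi(K)$ completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Write $\kappa=\kappa(\Sigma,F_{ML})$. From (8), (9) and $\phi(1/K)\le\phi(K)$, we obtain

$$\frac{(1+\kappa)^2}{4\kappa}\le e^{(q+2)\phi(K)}.$$

Together with (1), this is (i).

Since $q\ge1$, the product $q\phi(K)$ tends to zero, or to infinity, exactly when $q(K-1)^2$ does. Theorem 1 gives $\overline K_{ML}\ge e^{q\phi(K)}$. This inequality and (i) imply (ii).

For (iii), note that $K_q^*(\Sigma)\le K_0$. By Theorem 2 and the convexity of $\phi$, any eigenvalue $\theta>1$ of $F_{ML}^{-1}\Sigma$ satisfies

$$\phi(\theta)\le(q+1)\phi(K_0)\le\phi\big(1+(q+1)(K_0-1)\big).$$

Thus $\theta\le1+(q+1)(K_0-1)$.

To bound the small eigenvalues, write $F=F_{ML}=\Psi+\beta\beta^T$ and $\Gamma=F^{-1}(F-\Sigma)F^{-1}$. The first-order conditions give $\Gamma\beta=0$ and $\psi_j\Gamma_{jj}=0$. So $F-\Sigma=\Psi\Gamma\Psi$ has zero diagonal, and $\Psi\le\operatorname{diag}\Sigma\le K_0\Sigma$. By Lemma 1, every eigenvalue of $F^{-1}\Sigma$ is at least $1/K_0$. ∎

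### A.5 Proof of Theorem 3

We begin with $q=1$. For $0\le\psi<1/4$, put $x=\sqrt{1-\psi}$, $y=1/\sqrt2$ and $\beta=(x,x,y,y)^T$. Define

$$F_\psi=\beta\beta^T+\operatorname{diag}(\psi,\psi,\tfrac12,\tfrac12),\qquad R=\begin{pmatrix}0&2y^2&-xy&-xy\\2y^2&0&-xy&-xy\\-xy&-xy&0&2x^2\\-xy&-xy&2x^2&0\end{pmatrix}.$$

For $\psi,\sigma\in(0,\epsilon]$, with $\epsilon<1/4$, put $\tau=\psi-\sigma$ and $\Sigma=F_\psi+\tau R$. This matrix has unit diagonal.

The vector $v=(1,-1,0,0)^T$ is an eigenvector of both $\Sigma$ and $F_\sigma$, with the same eigenvalue $\sigma$. As $\epsilon\to0$, the restrictions of both matrices to $v^\perp$ converge uniformly to that of $F_0$, which is positive definite. So, for a small fixed $\epsilon$, all these $\Sigma$ are positive definite and $K_1^*(\Sigma)\le\kappa(\Sigma,F_\sigma)\le K$.

We claim that the unique least squares fit is $F_\psi$. Write any competing loadings as $\beta_j\zeta_j$, and put $z_{ij}=\zeta_i\zeta_j-1$. Compared with $\beta$, the sum of squared residuals above the diagonal increases by

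$$\sum_{i<j}\beta_i^2\beta_j^2z_{ij}^2-2\tau x^2y^2\,(2z_{12}+2z_{34}-z_{13}-z_{24}-z_{14}-z_{23}).\tag{11}$$

The tetrad identities

$$(1+z_{12})(1+z_{34})=(1+z_{13})(1+z_{24})=(1+z_{14})(1+z_{23})$$

show that the expression in parentheses in (11) equals $z_{13}z_{24}+z_{14}z_{23}-2z_{12}z_{34}$. Its absolute value is at most $\sum_{i<j}z_{ij}^2$. Since $\beta_i^2\beta_j^2\ge1/4$ and $2x^2y^2\le1$, the increase (11) is at least $(1/4-|\tau|)\sum_{i<j}z_{ij}^2$. This is positive unless the competing loadings are $\pm\beta$. As $F_\psi$ also matches the diagonal exactly, the claim follows.

The ratio of the quadratic forms of $\Sigma$ and $F_\psi$ is $\sigma/\psi$ at $v$, and one at each coordinate vector. Hence

$$\kappa(\Sigma,F_{LS})\ge\max(\sigma/\psi,\ \psi/\sigma).$$

For (a), fix $\sigma=\epsilon$ and let $\psi\to0$. The eigenvalues of $\Sigma$ then stay away from zero, so $K_0$ is bounded. For (b), fix $\psi=\epsilon$ and let $\sigma\to0$.

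For $q>1$, append $q-1$ blocks of order three with unit diagonal and all correlations equal to $1/2$. Each is an exact one-factor matrix, so (F1) gives $K_q^*(\Sigma)\le K$. Any least squares solution has residual norm at most $\delta=|\tau|\,\|R\|$, and we may choose $\epsilon$ so that $\delta<1/6$.

For such a solution, the $(q+1)$-th largest eigenvalue of $\Sigma-\Psi$ is at most $\delta$. Each of the $q$ blocks of $\Sigma-\Psi$ has an off-diagonal entry of at least $1/2$ and lies within $\delta$ of a positive semidefinite matrix. Its largest eigenvalue is therefore at least $1/2-2\delta>\delta$. By the Eckart–Young theorem, the best positive semidefinite approximation of $\Sigma-\Psi$ of rank at most $q$ is unique and has one factor in each block. The blocks are thus fitted separately, and the case $q=1$ applies. ∎

### A.6 Proof of Theorem 4

Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $\Psi_0^{-1}\Sigma$. Since $t_p\le\bar t\le t_{q+1}$, Lemma 1 gives

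$$\kappa(\Sigma,F_{IM})=t_{q+1}/t_p.$$

Assume (3) and put $P=\Sigma^{-1}$. Then $(I-\Pi)/K\le P\le I$ for an orthogonal projector $\Pi$ of rank at most $q$. In particular $\Psi_0\ge I$, and so $t_{q+1}\le K$.

Next, $1/t_p$ is the largest eigenvalue of $P^{1/2}\Psi_0P^{1/2}$. It is therefore the maximum of $\sum_jz_j^2/P_{jj}$ over the vectors $z=P^{1/2}\xi$ with $\|\xi\|=1$. These vectors satisfy $\|z\|\le1$ and $z_j^2\le P_{jj}$. Also $1-\Pi_{jj}\le KP_{jj}$. Hence

$$\frac{z_j^2}{P_{jj}}=\Pi_{jj}\frac{z_j^2}{P_{jj}}+(1-\Pi_{jj})\frac{z_j^2}{P_{jj}}\le\Pi_{jj}+Kz_j^2.$$

Summing gives $1/t_p\le q+K$, and so $\overline K_{IM}\le K(K+q)$.

For the reverse inequality, take $u$ and $G_N$ as in Section A.4. Define $A$ by

$$A^{-1}=\big[(I_N-uu^T)\oplus N^{-1}I_q\big]+ww^T,\qquad w^T=(\sqrt K\,u^T,1,\dots,1)\in\Re^{N+q}.$$

This matrix is positive definite, and its leading block of order $N$ is $G_N$. By (F1) and (F2), $\Sigma=A\oplus G_N$ satisfies $K_q^*(\Sigma)\le K$.

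Up to errors of at most $1/N$, the eigenvalues of $\Sigma^{-1}$ are zero ($q$ times), $1/K$ (once), $K+q$ (once), and one (all the others). The diagonal entries of $\Sigma^{-1}$ tend to one uniformly as $N\to\infty$. Therefore $t_{q+1}\to K$ and $1/t_p\to K+q$, which proves the theorem. ∎

## References

1. Z.D. Bai and Y.Q. Yin. Limit of the Smallest Eigenvalue of a Large Dimensional Sample Covariance Matrix. *Annals of Probability* 21: 1275-1294, 1993.
2. P.J. Bickel and E. Levina. Some Theory for Fisher's Linear Discriminant Function, "Naive Bayes", and some Alternatives when there are many more Variables than Observations. *Bernoulli* 10: 989-1010, 2004.
3. X. Bing and M. Wegkamp. Optimal Discriminant Analysis in High-Dimensional Latent Factor Models. *Annals of Statistics* 51: 1232-1257, 2023.
4. A. Bock and M.S. Andersen. Preconditioner Design via the Bregman Divergence. arXiv:2304.12162, 2023.
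5. M.W. Browne. Fitting the Factor Analysis Model. *Psychometrika* 34: 375-394, 1969.
6. E. Carlen. Trace Inequalities and Quantum Entropy: An Introductory Course. *Contemporary Mathematics* 529: 73-140, 2010.
7. D.L. Donoho and B. Ghorbani. Optimal Covariance Estimation for Condition Number Loss in the Spiked Model. arXiv:1810.07403, 2018.
8. A.P. Duarte Silva. Linear Discriminant Rules for High-Dimensional Correlated Data: Asymptotic and Finite Sample Results. Working Papers in Management 09/2009, Universidade Católica Portuguesa, Porto, 2009.
9. G.H. Golub. Some Modified Matrix Eigenvalue Problems. *SIAM Review* 15: 318-334, 1973.
10. L. Guttman. Image Theory for the Structure of Quantitative Variates. *Psychometrika* 18: 277-296, 1953.
11. R.A. Horn and C.R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, Cambridge, 2013.
12. A. Jambulapati, J. Li, C. Musco, A. Sidford and K. Tian. Fast and Near-Optimal Diagonal Preconditioning. arXiv:2008.01722, 2020.
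13. K.G. Jöreskog. *Statistical Estimation in Factor Analysis.* Almqvist & Wiksell, Stockholm, 1963.
14. K.G. Jöreskog. Some Contributions to Maximum Likelihood Factor Analysis. *Psychometrika* 32: 443-482, 1967.
15. L.R. Tucker, R.F. Koopman and R.L. Linn. Evaluation of Factor Analytic Research Procedures by Means of Simulated Correlation Matrices. *Psychometrika* 34: 421-459, 1969.
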